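# Recall up to Half the Guaranteed Distance in Non-Binary Associative Memory with Expansion above 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider the associative memory of Kumar, Salavati and Shokrollahi, which stores exponentially many integer patterns satisfying sparse 0/1 linear constraints. When the constraint graph is an $(\alpha n,\beta d_p)$-expander, their guarantee is that $\lfloor\beta/(1-\beta)\rfloor$ errors of arbitrary magnitude are corrected.

Let $K$ be the largest even integer below $\alpha n$, and let $\beta$ and the degrees be fixed. For every $\beta>3/4$, we give a threshold algorithm on the same graph that corrects any set of fewer than $K/(4(1-\beta))$ errors of arbitrary magnitude. It tries a constant number of threshold schedules, each of $O(\log n)$ rounds. The constant is optimal: on some regular expanders of large constant degree, no algorithm can improve it by a factor $1+\eta$, for any prescribed $\eta>0$. For $2/3<\beta\le3/4$ and any fixed $\eta>0$, we correct $(1-\eta)\,2(2\beta-1)K$ errors. We also show that the original winner-take-all algorithm corrects at least a fraction of the optimum that tends to $8/9$ as $\beta\to1$, for large $n$. With rectified feedback, this fraction tends to $1$.

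## I. INTRODUCTION

Neural networks and coding theory both study how to recover a stored word from a corrupted copy by local operations on a graph. Their classical results differ greatly in scale. A Hopfield network [2] of $n$ neurons exactly recalls on the order of $n/\log n$ random patterns [3]. An expander code has exponentially many codewords and corrects a linear number of errors [9].

Kumar, Salavati and Shokrollahi [1] closed the gap in the number of patterns. Their neurons take states in $\mathcal S=\{0,\dots,S-1\}$ and perform summation and thresholding. The patterns are the solutions of a sparse system $Hx=b$. When $H$ is an $(\alpha n,\beta d_p)$-expander, they conclude that a winner-take-all algorithm corrects $\lfloor\beta/(1-\beta)\rfloor$ errors of any magnitude, and they give the argument for two errors at $\beta=3/4$. This guarantee does not grow with $n$. We write $\epsilon=1-\beta$ throughout.

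Later work added a learning phase [4], and clustered architectures that correct a linear number of random errors [5]. For adversarial errors, Mazumdar and Rawat [6] use the decoder of Jafarpour et al. [7], which corrects about $\alpha n/2$ errors when $\epsilon\le1/4$. Chaudhuri and Fiete [8] correct $(1-2\epsilon)\alpha n$ errors in a binary network when $\epsilon<1/4$.

The strongest published guarantees that we know under the same expansion hypothesis concern binary parity-check codes. Feldman et al. [10] and Viderman [11] correct roughly $\frac{1-3\epsilon}{1-2\epsilon}\alpha n$ errors for $\epsilon<1/3$. Chen, Cheng, Li and Ouyang [12] showed that the distance guaranteed by expansion is about $\alpha n/(2\epsilon)$. For $\epsilon<1/4$, their decoders reach between 75% and 83% of half this distance.

In this paper, we reach exactly half the guaranteed distance in the integer model of [1], for every $\epsilon<1/4$. The table gives the radii in units of $\alpha n$, ignoring arbitrarily small losses.

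| Range of $\epsilon$ | Binary codes [10]–[12] | Integer patterns (Theorem 4) | Upper limit (Theorem 6) |
|---|---|---|---|
| $(0,\frac{3-2\sqrt2}{2})$ | $\frac{\sqrt2-1}{2\epsilon}$ | $\frac1{4\epsilon}$ | $\frac1{4\epsilon}$ |
| $[\frac{3-2\sqrt2}{2},\frac18)$ | $\frac{1-2\epsilon}{4\epsilon}$ | $\frac1{4\epsilon}$ | $\frac1{4\epsilon}$ |
| $[\frac18,\frac14)$ | $\frac3{16\epsilon}$ | $\frac1{4\epsilon}$ | $\frac1{4\epsilon}$ |
| $[\frac14,\frac13)$ | $\frac{1-3\epsilon}{1-2\epsilon}$ | $2(1-2\epsilon)$ | $\frac1{4\epsilon}$ |

In the last row, our radius is at least $8/9$ of the upper limit, while the earlier radius tends to zero as $\epsilon\to1/3$. Theorem 4 uses the signs of integer errors and makes no claim about binary parity-check codes. We also analyze the unchanged algorithm of [1], which needs no search over thresholds (Theorem 5).

Several ingredients come from earlier work.

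- Random sampling to control large sets, guessing parameters and checking the result, and Ramanujan graphs as tight examples are used in [12].
- Separating positive from negative entries doubles the coherence bound on the spark of a 0/1 matrix in [14].
- Parallel median updates are used for sparse recovery in [15].
- Bounding the set of wrongly selected nodes by expansion follows [10], [11].
- Our clean-up phase for $\beta\le3/4$ follows the bounded-depth search of [13].

The main new step is Lemma 4. It shows that at every state below half the guaranteed distance, some pair of unequal or equal thresholds removes a constant fraction of the errors in one parallel round.

## II. THE STORAGE AND RECALL PROCESS

Storage is as in [1]. The matrix $H\in\{0,1\}^{m\times n}$ has $d=d_p$ ones in each column and $d_c$ ones in each row. The stored patterns are
$$\mathcal X=\{x\in\mathcal S^n: Hx=b\}.$$
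We view $H$ as a bipartite graph between $n$ pattern neurons and $m$ constraint neurons, and write $\mathcal N(U)$ for the neighborhood of a set $U$.

The pattern neurons start in a state $x=x^\mu+z\in\mathcal S^n$, where $x^\mu\in\mathcal X$. The *errors* are the nonzero coordinates of $z$. Their positions and magnitudes are arbitrary. Constraint neuron $i$ computes $h_i=\sum_jH_{ij}x_j$, and is *active* if $h_i\ne b_i$. We consider two recall strategies.

**1) Winner-take-all.** Each constraint neuron sends $y_i=\operatorname{sign}(b_i-h_i)$. A *move* $(j,\sigma)$ adds $\sigma\in\{\pm1\}$ to $x_j$. Its score is
$$\frac1d\sum_{i\in\mathcal N(j)}\sigma y_i\quad\text{(original rule)},\qquad\text{or}\qquad\frac1d\sum_{i\in\mathcal N(j)}\max(\sigma y_i,0)\quad\text{(rectified rule)}.$$
Each iteration performs a move of highest score, provided that score is positive. Ties are broken arbitrarily. The original rule is the algorithm of [1]. Moves that leave $\mathcal S$ may be either allowed or excluded from the competition, and our proofs cover both conventions.

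**2) Threshold recall.** This is a graded version of the bit-flipping strategy of [1]. A *round* has an upward threshold $\gamma^+$ and a downward threshold $\gamma^-$. The sums $h_i$ are computed at its start and then held fixed. For $\ell=1,\dots,S-1$, the network performs two steps.

- *Forward iteration:* constraint $i$ sends $+1$ if $h_i\le b_i-\ell$, sends $-1$ if $h_i\ge b_i+\ell$, and otherwise sends $0$.
- *Backward iteration:* neuron $j$ steps up by one if at least $\gamma^+$ neighbors sent $+1$. It steps down by one if at least $\gamma^-$ neighbors sent $-1$. Steps out of $\mathcal S$ are ignored.

We use $3d$ *settings* of $(\gamma^+,\gamma^-)$:
$$(d+1-\gamma,\ \gamma),\qquad(d+1,\ \gamma),\qquad(\gamma,\ d+1),\qquad 1\le\gamma\le d.$$
A threshold of $d+1$ disables one direction. The *median setting* is $(\lfloor d/2\rfloor+1,\lceil d/2\rceil)$.

A *trial* starts from the input, runs $R$ rounds with a prescribed list of settings, and ends with a clean-up phase. Here $R$ is a constant. For $\beta>3/4$, the clean-up consists of $O(\log n)$ median rounds. The clean-up for smaller $\beta$ is given in the proof of Theorem 4.

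Let $K$ be the largest even integer below $\alpha n$. A trial is *accepted* if its final state has no active constraint and differs from the input in fewer than $K/(4\epsilon)$ positions. The algorithm runs all $(3d)^R$ trials and outputs an accepted state. Besides the local updates, it therefore needs a copy of the input, a controller that supplies the settings, and global counts for its tests.

## III. ANALYSIS OF THE PROPOSED ALGORITHMS

We first recall that there are exponentially many patterns, and bound the distance between them. We then turn to error correction.

### A. Number of Patterns and Distance Properties

**Definition 1:** The graph $H$ is an $(\alpha n,\beta d)$-*expander* if $|\mathcal N(U)|>\beta d|U|$ for every nonempty set $U$ of fewer than $\alpha n$ pattern neurons.

The next two results are known.

**Theorem 1** (see [1, Thm. 1])**:** Fix $d$, $d_c$ and $\beta<1-1/d$. There is an $\alpha>0$ such that a uniformly random bipartite graph with these degrees is an $(\alpha n,\beta d)$-expander with probability $1-o(1)$.

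**Theorem 2** ([1, Thm. 2])**:** For some $b$, we have $|\mathcal X|\ge S^n/(d_cS)^m$.

For the rest of this section, $H$ is an $(\alpha n,\beta d)$-expander, $0<\epsilon<1/2$, and $K\ge2$. Define the *loss* of a set of pattern neurons by
$$L(U)=|U|-\frac{|\mathcal N(U)|}{d}=\frac1d\sum_i\big(|U\cap\mathcal N(i)|-1\big)_+ .$$
The loss is monotone in $U$, and
$$L(U)\le\epsilon|U|\quad\text{for }|U|\le K,\tag{1}$$
with strict inequality for nonempty $U$.

**Definition 2:** An *arrow system* draws, for some of the links $(j,i)$ of $H$, one arrow from $j$ to another neighbor $j'\ne j$ of constraint $i$. We write $a(B,X)$ for the number of arrows from $B$ to $X$, divided by $d$.

**Lemma 1:** Fix an arrow system. Let $B,X,Y$ be sets of pattern neurons with $Y$ disjoint from $B\cup X$. The sets $B$ and $X$ may intersect. Put $\Sigma=a(B,X)+a(X,Y)$.

(i) If $|B|+|X|+|Y|\le K$, then $\Sigma\le\epsilon(|B|+|X|+|Y|)$.

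(ii) If the integers $1\le u\le|X|$ and $1\le v\le|B|+|Y|$ satisfy $u+v\le K$, then
$$\Sigma\le\epsilon\,|X|\,(|B|+|Y|)\Big(\frac1u+\frac1v\Big).$$

(iii) If $|B|\le K/2$, then $a(B,X)\le2\epsilon\max(|X|,|B|)$.

*Proof:* (i) Let $U=B\cup X\cup Y$. Fix a constraint with $s\ge1$ neighbors in $U$, of which $s'$ lie in $B\cap X$. No arrow is counted in both terms of $\Sigma$, so at most $s$ arrows are counted at this constraint.

If exactly $s$ are counted, then each of the $s$ neighbors is the tail of a counted arrow. None of them lies in $Y$, so all these arrows go from $B$ to $X$. They contain a directed cycle, which has at least two nodes, all in $B\cap X$. Hence $s'\ge2$.

The count is therefore always at most $(s-1)+(s'-1)_+$. Summing over constraints and using (1),
$$\Sigma\le L(U)+L(B\cap X)\le\epsilon(|B|+|X|+|Y|).$$

(ii) Independently choose a uniform $u$-subset of $X$ and a uniform $v$-subset of $B\cup Y$. Each counted arrow is counted for the sampled sets with probability $uv/(|X|(|B|+|Y|))$. Apply (i) and take expectations.

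(iii) Take $Y=\emptyset$, and assume that $B$ is nonempty. Use (i) if $|X|\le|B|$, and otherwise use (ii) with $u=v=|B|$. ∎

For an error vector $z$, let $P=\{j:z_j>0\}$ and $M=\{j:z_j<0\}$. Put $p=|P|$, $q=|M|$ and $t=p+q$. The *interference* on the link $(j,i)$ is
$$I_{ij}=(Hz)_i-z_j.$$
If $I_{ij}>0$, then constraint $i$ has a neighbor in $P\setminus\{j\}$, and we draw an arrow from $j$ to one such neighbor. If $I_{ij}<0$, we draw an arrow to a neighbor in $M\setminus\{j\}$. We use this arrow system unless stated otherwise. Thus neuron $j$ has
$$\pi_j=d\,a(\{j\},P)\qquad\text{and}\qquad\nu_j=d\,a(\{j\},M)$$
links with positive and negative interference, respectively.

The following is the integer counterpart of the distance bound of [12].

**Theorem 3:** Distinct patterns differ in at least $K/(2\epsilon)$ positions.

*Proof:* Let $z\ne0$ satisfy $Hz=0$, and assume by symmetry that $p\ge q$. Every link of every $j\in P$ has negative interference. Choose $B\subseteq P$ of size $r=\min(p,K/2)$. By Lemma 1(iii),
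$$r=a(B,M)\le2\epsilon\max(q,r).$$
Since $2\epsilon<1$, this gives $q\ge r/(2\epsilon)>r$. Hence $p>r$, so $r=K/2$ and $t\ge2q\ge K/(2\epsilon)$. ∎

### B. Error-Correction Capability

We analyze threshold recall in two steps. We first bound the number of errors left after a round in terms of arrows. We then show that some setting makes this number small. The winner-take-all rules are treated afterwards.

**Lemma 2:** Neuron $j$ is correct at the end of a round if the following conditions hold:

- $\pi_j<\gamma^-$ and $\nu_j<\gamma^+$;
- $\nu_j\le d-\gamma^-$, in case $j\in P$;
- $\pi_j\le d-\gamma^+$, in case $j\in M$.

*Proof:* By symmetry, let $z_j\ge0$. Recall that $h_i-b_i=z_j+I_{ij}$. Only links with negative interference can carry $+1$, so $j$ never steps up. For $1\le\ell\le z_j$, all $d-\nu_j\ge\gamma^-$ links with nonnegative interference carry $-1$, so $j$ steps down. For $\ell>z_j$, only the $\pi_j<\gamma^-$ links with positive interference can carry $-1$. Thus $j$ steps down exactly $z_j$ times. ∎

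**Lemma 3:** Let $1\le r\le p$ be an integer and let $\Sigma<r$. Consider the inequality
$$a(B,P)+a(B',M)\le\Sigma.\tag{2}$$

(a) If (2) holds for all $r$-sets $B$ and $B'$, then some setting leaves at most $\Sigma$ errors.

(b) If (2) holds for all $r$-sets $B$ disjoint from $M$ and all $r$-sets $B'\subseteq P$, then some setting leaves at most $q+\Sigma$ errors.

*Proof:* For (a), let $f(\gamma)$ count the neurons with $\pi_j\ge\gamma$, and let $g(\gamma)$ count those with $\nu_j\ge d+1-\gamma$. By Lemma 2, the setting $(d+1-\gamma,\gamma)$ leaves at most $f(\gamma)+g(\gamma)$ errors.

For (b), count only neurons outside $M$ in $f$, and only neurons of $P$ in $g$. The setting $(d+1,\gamma)$ then leaves at most $q+f(\gamma)+g(\gamma)$ errors.

In either case, $\sum_{\gamma=1}^d\min(f(\gamma),r)$ is the sum of the $r$ largest values of $\pi_j$ among the neurons considered. The same holds for $g$ and $\nu_j$. By (2),
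$$\frac1d\sum_{\gamma=1}^d\big[\min(f(\gamma),r)+\min(g(\gamma),r)\big]\le\Sigma.$$
For some $\gamma$, the bracket is at most $\Sigma<r$. Neither minimum then equals $r$, so $f(\gamma)+g(\gamma)\le\Sigma$. ∎

**Lemma 4:** Let $\epsilon<1/4$.

(a) If $t<K/(4\epsilon)$, then some setting leaves at most $4\epsilon t$ errors.

(b) If $t<K/(8\epsilon)$, then the median setting leaves at most $4\epsilon t$ errors.

*Proof:* (a) Assume $t\ge1$. The family of settings is symmetric under exchanging the two directions, so we may assume $p\ge q$. Put $r=\lfloor2\epsilon t\rfloor+1$. Since $K/2$ is an integer larger than $2\epsilon t$,
$$2\epsilon t<r\le K/2.$$
Also $p\ge t/2>2\epsilon t$, so $p\ge r$.

*Case 1: $q\ge r$.* For any $r$-sets $B$ and $B'$, Lemma 1(iii) gives
$$a(B,P)+a(B',M)\le2\epsilon p+2\epsilon q=2\epsilon t<r.$$
By Lemma 3(a), some setting leaves at most $2\epsilon t$ errors.

*Case 2: $q<r$.* Take $B$ and $B'$ as in Lemma 3(b). Put $s=p-r$ and
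$$A_1=a(B,B'),\qquad A_2=a(B,P\setminus B'),\qquad A_3=a(B',M).$$
We claim that
$$A_1+A_2+A_3\le\max(2\epsilon t,\,4\epsilon r).\tag{3}$$

Lemma 1(iii) gives $A_1\le2\epsilon r$. Next, apply Lemma 1(i) to a uniform $(r-q)$-subset of $B$, with $X=B'$ and $Y=M$. The three sizes add up to $2r\le K$. Taking expectations,
$$\Big(1-\frac qr\Big)A_1+A_3\le2\epsilon r.\tag{4}$$

If $s\ge r$, then $A_2\le2\epsilon s$ by Lemma 1(iii). Together with (4), this gives
$$A_1+A_2+A_3\le2\epsilon r+\frac qrA_1+2\epsilon s\le2\epsilon t.$$

If $s<r$, apply Lemma 1(iii) to $B$, taking for $X$ the union of $P\setminus B'$ and a uniform $(r-s)$-subset of $B'$. Taking expectations,
$$\Big(1-\frac sr\Big)A_1+A_2\le2\epsilon r.\tag{5}$$
Add (4) and (5), and use $q+s=t-r$:
$$A_1+A_2+A_3\le4\epsilon r+\Big(\frac tr-2\Big)A_1.$$
The right side is affine in $A_1\in[0,2\epsilon r]$, with endpoint values $4\epsilon r$ and $2\epsilon t$. This proves (3).

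The bound in (3) is less than $r$. By Lemma 3(b), some setting leaves at most $q+r-1\le2(r-1)\le4\epsilon t$ errors.

(b) By Lemma 2, the median setting leaves every neuron with $\pi_j<d/2$ and $\nu_j<d/2$ correct. Put $r=\lfloor4\epsilon p\rfloor+1\le K/2$. If a set $B$ of $r$ neurons all had $\pi_j\ge d/2$, then
$$r/2\le a(B,P)\le2\epsilon\max(p,r)<r/2,$$
which is impossible. So at most $4\epsilon p$ neurons have $\pi_j\ge d/2$. Likewise, at most $4\epsilon q$ have $\nu_j\ge d/2$. ∎

**Lemma 5:** Let $1/4\le\epsilon<1/3$ and $0<\eta<1$. There is a constant $\rho=\rho(\epsilon,\eta)<1$ such that, whenever $t\le(1-\eta)\,2(1-2\epsilon)K$, some setting leaves at most $\rho t$ errors.

*Proof:* Assume $t\ge1$ and $p\ge q$, and note that $t\le K$. Let $B$ be a $p$-set disjoint from $M$. Apply Lemma 1(ii) with $X=P$, $Y=M$, $u=\lceil t/2\rceil$ and $v=\min(t,K-u)$:
$$a(B,P)+a(P,M)\le p\cdot\epsilon t\Big(\frac1u+\frac1v\Big).$$
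If $v=t$, the factor multiplying $p$ is at most $3\epsilon$. Otherwise, since $t/2\le u\le K/2$, that factor is
$$\frac{\epsilon tK}{u(K-u)}\le\frac{2\epsilon K}{K-t/2}\le\frac{2\epsilon}{2\epsilon+\eta(1-2\epsilon)}.$$
Let $\lambda<1$ be the larger of these two bounds. Lemma 3(b) with $r=p$ gives a setting that leaves at most $q+\lambda p\le\frac{1+\lambda}2t$ errors. ∎

These lemmas yield our main result.

**Theorem 4:** Fix $d$, $d_c$ and $\beta<1$, and let $H$ be an $(\alpha n,\beta d)$-expander. For every $S$ and $b$, threshold recall recovers any stored pattern from any $e$ errors of arbitrary magnitude, in each of the following cases.

(a) $\beta>3/4$ and $\displaystyle e<\frac{K}{4(1-\beta)}$.

(b) $2/3<\beta\le3/4$ and $e\le(1-\eta)\,2(2\beta-1)K$, for a fixed $\eta\in(0,1)$.

The algorithm is deterministic and uses $O(\log n)$ rounds. It can be simulated with $O(n)$ arithmetic operations. The implied constants depend only on $d$, $d_c$, $\beta$ and, in (b), on $\eta$.

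*Proof:* An accepted state is a pattern at distance less than $K/(2\epsilon)$ from $x^\mu$. In (b), this uses $2(1-2\epsilon)\le1/(4\epsilon)$. By Theorem 3, the accepted state equals $x^\mu$. Conversely, a trial that ends at $x^\mu$ is accepted. It remains to show that such a trial exists.

(a) Take $R=\lceil\ln2/\ln(1/(4\epsilon))\rceil$. By Lemma 4(a), some list of $R$ settings leaves at most $e/2<K/(8\epsilon)$ errors. By Lemma 4(b), each later median round multiplies the number of errors by at most $4\epsilon<1$. None remain after $O(\log n)$ rounds.

(b) With $\rho$ from Lemma 5, choose $R'$ such that $\rho^{R'}\le1/6$. Put $C=(dd_c)^{R'}$, and choose $R$ such that $\rho^R\le1/C$. Some list of $R$ settings leaves at most $e/C\le K/C$ errors.

The clean-up repeats the following step $O(\log n)$ times. From the current state, run every list of $R'$ settings, and keep an outcome with the fewest active constraints.

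Suppose such a step starts with $t\le e/C$ errors. Only neighbors of active constraints move, so one round multiplies the number of errors by at most $dd_c$. Every outcome therefore has at most $K$ errors. A state with error set $T$ of size at most $K$ has at most $d|T|$ active constraints. It has at least
$$d\big(|T|-2L(T)\big)\ge d|T|/3$$
of them, because each constraint with exactly one neighbor in $T$ is active.

By Lemma 5, some outcome has at most $t/6$ errors. The retained outcome thus has at most $dt/6$ active constraints, and hence at most $t/2$ errors. So the clean-up reaches $x^\mu$.

For the operation count, a round involves only active constraints and their neighbors. The total movement of a neuron is determined by sorting the $d$ values $b_i-h_i$ at its neighbors. After an $O(n)$ initialization, a round with $t$ errors therefore costs $O(t)$ operations. These costs decrease geometrically along the successful trial. Interleaving the constantly many trials, and stopping at the first acceptance, costs $O(n)$. ∎

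We now turn to the winner-take-all strategy.

**Lemma 6:** Let $T\ne\emptyset$ be the current error set, and let $\theta$ be the highest score under either rule.

(i) $\theta\ge1-2L(T)/|T|$.

(ii) If $\theta>1/2$, the winning move lowers the integer $\|Hx-b\|_1$.

(iii) If the winner $j$ lies outside $T$, then $|\mathcal N(j)\cap\mathcal N(T)|\ge\theta d$.

*Proof:* Sum the original scores of the $|T|$ moves that reduce an error. A constraint with $s\ge1$ neighbors in $T$ contributes at least $(2-s)/d$. Indeed, if it is active then it supports at least one of these moves, and if it is inactive then $s\ge2$. The sum is thus at least $|T|-2L(T)$. Rectified scores are no smaller, which proves (i).

At least $\theta d$ constraints support the winning move. They are active, which gives (iii). Each of them has $|h_i-b_i|$ lowered by one, and each other neighbor of the winner has it raised by one. This gives (ii). ∎

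**Theorem 5:** Let $H$ be an $(\alpha n,\beta d)$-expander with $3/4\le\beta<1$. Winner-take-all corrects any $e$ errors of arbitrary magnitude, within $d\|z\|_1$ iterations, in each of the following cases.

(a) Either rule is used, and $e\le K/2$.

(b) Either rule is used, and $\displaystyle e<\frac29\cdot\frac{4\beta-3}{1-\beta}\,(K-3)$.

(c) The rectified rule is used, and $\displaystyle e<\frac14\cdot\frac{4\beta-3}{1-\beta}\,K$.

*Proof:* Assume $e\ge1$. In (b) and (c) this forces $\epsilon<1/4$. Initially $\|Hx-b\|_1\le d\|z\|_1$. By Lemma 6(ii), it suffices to show that the highest score exceeds $1/2$ as long as errors remain.

Let $T$ be the initial error set. Call a neuron outside $T$ an *intruder* from the first time it wins. Let $B$ consist of the first $r$ intruders, and let $\theta$ be the smallest of their scores at their first wins. Adding them to $T$ in order and using Lemma 6(iii), we get
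$$L(T\cup B)-L(T)\ge r\theta.\tag{6}$$

(a) While there are at most $e$ intruders, there are at most $K$ errors. The winning scores then exceed $1/2$, by Lemma 6(i) and the strict form of (1). If $e$ intruders appeared, (6) would give $L(T\cup B)>e/2\ge\epsilon|T\cup B|$, contradicting (1). So there are always fewer than $e$ intruders.

(b) For $X$ disjoint from a set $B$, put
$$\Delta(X)=L(X\cup B)-L(X)=L(B)+\frac{|\mathcal N(X)\cap\mathcal N(B)|}d.$$
If $2\le u\le|X|$ and $u+|B|\le K$, we claim that
$$\frac{u-1}{|X|}L(X)+\Delta(X)\le\epsilon|X|\,\frac{u+|B|}u.\tag{7}$$
To see this, choose a spanning tree on each nonempty set $X\cap\mathcal N(i)$. These trees have $dL(X)$ edges in total, and a subset $X'\subseteq X$ contains at most $dL(X')$ of those edges. For a uniform $u$-subset $X'$, it follows that
$$\mathbb E\,L(X')\ge\frac{u(u-1)}{|X|^2}L(X).$$
The formula for $\Delta$ gives $\mathbb E\,\Delta(X')\ge\frac u{|X|}\Delta(X)$. By (1), the two expectations add up to at most $\epsilon(u+|B|)$. This proves (7).

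Let $r=\lfloor(K-1)/3\rfloor$, and suppose that $r$ intruders appear. Define $B$ and $\theta$ as in (6). Using (7) with $u=2r+1$ for large sets, and (1) for small sets, we get
$$\begin{aligned}\frac{2r}{|X|}L(X)+\Delta(X)&\le\tfrac32\epsilon|X|&&\text{if }|X|>2r,\\ \Delta(X)&\le\epsilon(r+|X|)&&\text{if }|X|\le2r.\end{aligned}\tag{8}$$

Let $T^*\subseteq T\cup B$ be the error set just before the intrusion that had score $\theta$. Put $T_1=T\cap T^*$ and $T_2=T\setminus T^*$. Lemma 6(i) gives $r(1-\theta)\le2rL(T^*)/|T^*|$. We claim that
$$r(1-\theta)+\Delta(T_1)\le\tfrac32\epsilon|T_1|+3\epsilon r.\tag{9}$$
If $|T_1|\le2r$, then $|T^*|\le K$, so $r(1-\theta)\le2\epsilon r$, and (9) follows from (8). If $|T_1|>2r$, then $T_1\subseteq T^*\subseteq T_1\cup B$ and (8) give
$$r(1-\theta)\le\frac{2r\big(L(T_1)+\Delta(T_1)\big)}{|T_1|}\le\frac{2r}{|T_1|}L(T_1)+3\epsilon r.$$
A second use of (8) gives (9).

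By (8), we also have $\Delta(T_2)\le\frac32\epsilon|T_2|+\epsilon r$. By (6), $r\theta\le\Delta(T)\le\Delta(T_1)+\Delta(T_2)$. Combining these with (9),
$$r\le\tfrac32\epsilon e+4\epsilon r.$$
Since $3r\ge K-3$, this contradicts the hypothesis on $e$.

There are therefore always fewer than $r$ intruders. Every error set $X$ that occurs satisfies
$$|X|<e+r<\frac{2r}{3\epsilon}\le\frac{2(K-1)}{9\epsilon}.$$
By (1), or by (7) with $B=\emptyset$ and $u=K$, we get $L(X)/|X|\le\max(\epsilon,2/9)<1/4$. Lemma 6(i) now shows that the highest score exceeds $1/2$.

(c) Let $p$ and $q$ be the initial numbers of positive and negative errors. Put
$$\bar p=p+K/2,\qquad\bar q=q+K/2,\qquad\kappa=4\epsilon/K.$$
The hypothesis says that $\kappa(\bar p+\bar q)<1$. Let $\bar P$ and $\bar M$ be the sets of neurons whose error has been positive, respectively negative, at some time so far.

Consider an iteration that starts with some errors, and with $|\bar P|<\bar p$ and $|\bar M|<\bar q$. Let $P'$ and $M'$ be the current positive and negative error sets. By symmetry, let $|P'|\ge|M'|$, so that $|M'|\le\min(\bar p,\bar q)$. For $B\subseteq P'$ of size $\min(|P'|,K/2)$, Lemma 1(iii) gives
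$$\frac{a(B,M')}{|B|}\le\kappa\max(|M'|,K/2)\le\kappa\min(\bar p,\bar q).$$
The downward move of $j\in P'$ has rectified score at least $1-a(\{j\},M')$. So the winning score satisfies
$$\theta\ge1-\kappa\min(\bar p,\bar q)>\max\big(\tfrac12,\ \kappa\bar p,\ \kappa\bar q\big).\tag{10}$$

Suppose that $\bar M$ is the first of the two sets to gain $K/2$ members, and let $B$ be the set of these members. Each $j\in B$ entered by stepping down from error zero. By (10), more than $\kappa\bar pd$ of its constraints sent $-1$ at that time. Each of those constraints has a neighbor in $\bar P\setminus\{j\}$. Drawing arrows to these neighbors gives an arrow system with
$$a(B,\bar P)>\kappa\bar p\cdot K/2=2\epsilon\bar p.$$
This contradicts Lemma 1(iii), because $\max(|\bar P|,|B|)\le\bar p$. The same argument applies if $\bar P$ is the first to gain $K/2$ members. Hence (10) holds as long as errors remain. ∎

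*Remark:* The proof of (b) uses only expansion and Lemma 6. That lemma also holds for binary parity-check codes, if the score of a bit is its fraction of unsatisfied checks and the potential is the number of unsatisfied checks. Greedy bit flipping therefore attains the radius in (b). For $\epsilon\le1/60$ and large $n$, this exceeds the radius $\frac{\sqrt2-1}{2\epsilon}\alpha n$ of [12] in the binary setting as well.

### C. Choice of Parameters

The preceding results combine as follows.

- Choose $\beta>3/4$, then $d>1/(1-\beta)$ and $d_c>d$. Theorem 1 supplies expanders with a constant $\alpha>0$.
- Choose $S$ with $S^{d_c-d}>d_c^{\,d}$. Since $m/n=d/d_c$, Theorem 2 then gives exponentially many patterns.
- By Theorem 4, all of these patterns are recalled from any set of fewer than $(\alpha n-2)/(4(1-\beta))$ errors.
- For $\beta\ge7/8$, we have $R=1$, so $3d$ trials suffice.

At $\beta=7/8$, for example, the guarantee of [1] is 7 errors. Theorem 4 corrects any number of errors below $2\alpha n-4$.

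## IV. TIGHTNESS RESULTS

We finally show that the constant in Theorem 4(a) cannot be increased in any guarantee stated only in terms of $\alpha$, $\beta$ and $n$. The construction adapts [12, Thm. 3.2] so that the graph is exactly regular and the constraints hold over the integers.

We use [16, Thm. 1.1]: for every $d\ge3$ and every $k$, there is a $d$-regular bipartite multigraph with $k$ vertices on each side whose nontrivial eigenvalues have absolute value at most $2\sqrt{d-1}$.

**Theorem 6:** Fix $\beta\in(1/2,1)$ and $\eta>0$. There are constants $d$ and $\alpha>0$ such that the following holds for all large even $n$ and all $S\ge2$. Some regular $(\alpha n,\beta d)$-expander with $d_c=2d$, together with some $b$, stores two distinct patterns that both lie within Hamming distance $(1+\eta)\frac{\alpha n}{4(1-\beta)}$ of one input.

*Proof:* Choose $0<\delta<\epsilon/3$ with $\epsilon/(\epsilon-\delta)<1+\eta$, and choose $d>1/\delta^2$. Theorem 1 gives an $(\alpha_0n,(1-\delta)d)$-expander $H_0$ with $d_c=2d$. Write $\mathcal N_0$ for its neighborhoods. Choose $\alpha\le\alpha_0$ so small that, for large $n$,
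$$k=\Big\lceil\frac{\alpha n}{4(\epsilon-\delta)}\Big\rceil\le\frac n{2(dd_c)^2}.$$

Greedily select $2k$ pattern neurons at pairwise graph distance greater than 4, and split them into sets $P$ and $M$ of size $k$. Their neighborhoods are disjoint. Put $Z=\mathcal N_0(P\cup M)$. Any other pattern neuron shares constraints with at most one selected neuron. By the expansion of pairs, it has fewer than $2\delta d$ links into $Z$.

Place a multigraph $G$ as above on $P\cup M$. Identify its $dk$ edges with the constraints of $\mathcal N_0(P)$, matching the edges at $j\in P$ with $\mathcal N_0(j)$. Delete the links of each neuron of $M$, and link it instead to the constraints that represent its edges in $G$.

Constraints in $\mathcal N_0(P)$ now have degree $d_c+1$, and those in $\mathcal N_0(M)$ have degree $d_c-1$. Pair them up. In each pair, move one link of an unselected neuron from the first constraint to the second. This creates no double link, because no unselected neuron was adjacent to both $\mathcal N_0(P)$ and $\mathcal N_0(M)$. The resulting graph $H$ is regular, and it agrees with $H_0$ outside $Z$.

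Let $U$ be a nonempty set of fewer than $\alpha n$ pattern neurons. Put $U_1=U\cap(P\cup M)$ and $U_2=U\setminus U_1$. Then
$$|\mathcal N(U_2)\setminus Z|\ge(1-3\delta)d|U_2|.$$
Also $\mathcal N(U_1)\subseteq Z$ has size $d|U_1|-e_G(U_1)$, where $e_G(U_1)$ counts the edges of $G$ inside $U_1$. For nonempty $U_1$, the expander mixing lemma gives
$$e_G(U_1)\le\frac{d|U_1|^2}{4k}+\sqrt d\,|U_1|<\epsilon d|U_1|.$$
Adding the two contributions gives $|\mathcal N(U)|>\beta d|U|$, so $H$ is an $(\alpha n,\beta d)$-expander.

Finally, $H\mathbf 1_P=H\mathbf 1_M$. Taking this vector as $b$ stores both $\mathbf 1_P$ and $\mathbf 1_M$. Each is at distance $k$ from the all-zero input, and $k\le(1+\eta)\alpha n/(4\epsilon)$ for large $n$. ∎

Theorems 4 and 6 determine the optimal leading constant, $1/(4(1-\beta))$, for every $\beta\ge3/4$. For $2/3<\beta<3/4$, they determine it within a factor of $9/8$. We leave open the exact constant in that range, and the exact radius of the original winner-take-all rule.

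## REFERENCES

[1] K. R. Kumar, A. H. Salavati, A. Shokrollahi, *Exponential pattern retrieval capacity with non-binary associative memory*, IEEE Information Theory Workshop, 2011.

[2] J. J. Hopfield, *Neural networks and physical systems with emergent collective computational abilities*, Proc. Natl. Acad. Sci., Vol. 79, 1982.

[3] R. McEliece, E. Posner, E. Rodemich, S. Venkatesh, *The capacity of the Hopfield associative memory*, IEEE Trans. Inf. Theory, Vol. 33, 1987.

[4] A. H. Salavati, K. R. Kumar, A. Shokrollahi, *A non-binary associative memory with exponential pattern retrieval capacity and iterative learning*, arXiv:1302.1156.

[5] A. Karbasi, A. H. Salavati, A. Shokrollahi, *Convolutional neural associative memories: massive capacity with noise tolerance*, arXiv:1407.6513.

[6] A. Mazumdar, A. S. Rawat, *Associative memory using dictionary learning and expander decoding*, arXiv:1611.09621.

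[7] S. Jafarpour, W. Xu, B. Hassibi, R. Calderbank, *Efficient and robust compressed sensing using high-quality expander graphs*, arXiv:0806.3802.

[8] R. Chaudhuri, I. Fiete, *Associative content-addressable networks with exponentially many robust stable states*, arXiv:1704.02019.

[9] M. Sipser, D. Spielman, *Expander codes*, IEEE Trans. Inf. Theory, Vol. 42, 1996.

[10] J. Feldman, T. Malkin, R. Servedio, C. Stein, M. Wainwright, *LP decoding corrects a constant fraction of errors*, IEEE Trans. Inf. Theory, Vol. 53, 2007.

[11] M. Viderman, *Linear-time decoding of regular expander codes*, ACM Trans. Comput. Theory, 2013.

[12] X. Chen, K. Cheng, X. Li, M. Ouyang, *Improved decoding of expander codes*, IEEE Trans. Inf. Theory, 2023; arXiv:2111.07629.

[13] K. Cheng, M. Ouyang, C. Shangguan, Y. Shen, *When can an expander code correct Ω(n) errors in O(n) time?*, APPROX/RANDOM, 2024.

[14] S.-T. Xia, X.-J. Liu, Y. Jiang, H.-T. Zheng, *Deterministic constructions of binary measurement matrices from finite geometry*, arXiv:1301.5952.

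[15] R. Berinde, P. Indyk, M. Ružić, *Practical near-optimal sparse recovery in the L1 norm*, Allerton Conference, 2008.

[16] A. Marcus, D. Spielman, N. Srivastava, *Interlacing families IV: bipartite Ramanujan graphs of all sizes*, arXiv:1505.08010.
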